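\documentclass[letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\miss}{\operatorname{miss}}

\title{The Perturbed Cycle Packing Algorithm:\\ Sharp Recovery Rates for Accountable Cycle Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atkinson, Ganz, Hochbaum and Orlin proposed to aggregate pairwise votes by removing cycles of votes until the remainder is acyclic, and asked how well such methods recover a true order from noisy data. We study this question in Condorcet's model. Each pair of $n$ alternatives receives a vote with probability $\alpha=n^{-a}$, and each vote is wrong with probability $p$, where $0\le a<1$ and $0<p<1/2$ are fixed. Let $k$ be the largest integer with $p<1/(k^2+1)$, and let $L=\min\{n,\alpha^{-k/(k-1)}\}$, with $L=n$ if $k=1$. We give a polynomial-time cycle-removal method with a unique outcome. When its one parameter is a small enough positive constant, it keeps the correct votes and deletes the wrong ones with $O(\alpha nL)$ errors, and it orders all but $O(nL)$ pairs correctly, in expectation. The method is \emph{accountable}: no removed cycle contains two votes that are contradicted by short chains of surviving votes. Unless $p$ is one of the critical values $1/5,1/10,1/17,\dots$, we prove that every neutral accountable method makes $\Omega(\alpha nL)$ errors. For $a>0$, the optimal exponent in this class is therefore a staircase in $p$ with infinitely many steps. For non-critical $p$, optimal solutions of the linear ordering relaxation of Kemeny's problem lie at expected distance $\Theta(nL)$ from the truth. In contrast, the strong maximum circulation misses a constant fraction of all pairs for every $p>0$.
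\end{abstract}

\section{Introduction}

Pairwise comparisons are often imperfect measurements of an underlying order, whether they come from voters, reviewers or games. Errors then appear as cycles. A method of aggregation has to overrule some of the votes, and it can be judged both by the reasons it gives for doing so and by whether it overrules the right ones.

\citet{AGHO} developed an approach with an attractive reason. A cycle of votes is regarded as a tie, cycles are removed until none is left, and the surviving votes define a partial order. Their \emph{strong maximum circulation} removes as many votes as possible. Its outcome is unique and can be computed efficiently, whereas the method of \citet{Kemeny} may have conflicting optima and is NP-hard \citep{BTT}. They close by asking for other efficient cycle-removal methods with unique outcomes, and for an evaluation of how well cycle removal recovers a true order from noisy data.

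We address both questions in Condorcet's model, for which Kemeny's method is the maximum likelihood estimator \citep{Young}. There is a true ranking of $n$ alternatives. Each pair receives one vote with probability $\alpha=n^{-a}$, and each vote is wrong with probability $p$. The constants $a\in[0,1)$ and $p\in(0,1/2)$ are fixed. A method makes an \emph{error} for each correct vote that it deletes entirely and for each wrong vote that survives. It \emph{misses} a pair if its partial order does not rank that pair correctly.

Suppose that a voter asks why her vote for $v$ over $u$ was overruled. Cycle removal answers with a chain of other votes leading from $u$ to $v$. The answer is unconvincing if that chain contains a vote that has itself been overruled. We call a removal \emph{$h$-accountable} if this never happens, where a vote counts as overruled when it is contradicted by a chain of at most $h$ surviving votes.

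The accuracy available under this requirement is governed by a single length $L$. Let $k$ be the largest integer with $p<1/(k^2+1)$. Then $L$ is the smaller of $n$ and the corresponding entry below.
\[
\begin{array}{c|ccccc}
p & [\frac15,\frac12) & [\frac1{10},\frac15) & [\frac1{17},\frac1{10}) & \cdots & \big[\frac1{(k+1)^2+1},\frac1{k^2+1}\big)\\[4pt]\hline
\rule{0pt}{13pt}\text{length} & n & \alpha^{-2} & \alpha^{-3/2} & \cdots & \alpha^{-k/(k-1)}
\end{array}
\]
We call the values $p=1/(j^2+1)$, $j\ge2$, \emph{critical}. We establish the following, with all bounds in expectation.
\begin{enumerate}
\item The \emph{perturbed cycle packing algorithm}, with parameter $\theta\in[0,1/4]$, runs in polynomial time and has a unique outcome on every vote graph. It is $h$-accountable whenever $h\theta<1/2$ (Theorem~\ref{thm:rule}).
\item For every sufficiently small fixed $\theta>0$, it makes $O(\alpha nL)$ errors and misses $O(nL)$ pairs (Theorem~\ref{thm:upper}).
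\item If $p$ is not critical and $h$ is a large enough constant, every neutral $h$-accountable method makes $\Omega(\alpha nL)$ errors, whatever its running time. When $a>0$ or $p>1/5$, this holds even for a method that is told the true ranking (Theorem~\ref{thm:lower}).
\item If $p$ is not critical, optimal solutions of the linear ordering relaxation of Kemeny's problem are at distance $\Theta(nL)$ from the true ranking (Theorem~\ref{thm:lp}).
\item For every $p$, the strong maximum circulation makes $\Omega(\alpha n^2)$ errors and misses $\Omega(n^2)$ pairs (Theorem~\ref{thm:maxcirc}).
\end{enumerate}

The staircase has a simple explanation. A wrong vote between alternatives $t$ places apart can be cancelled against $k$ correct votes, each spanning about $t/k$ places. Such chains exist once $\alpha^kt^{k-1}$ is large. Each wrong vote consumes $k$ correct ones, and wrong votes of $k$ different spans compete for the correct votes of one span. Demand is therefore $k^2p$ against a supply of $1-p$. We show that no accountable scheme improves on this one, and that a linear program matches it without knowing the ranking.

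Estimation in this model is known as noisy sorting. For $\alpha=1$, \citet{BM} compute the maximum likelihood ranking in polynomial time and show that it misorders $O(n)$ pairs. \citet{MWR} show that the minimax number of misordered pairs has order $\min\{n/\alpha,n^2\}$ when the error probabilities are at most $p$. They approach this rate efficiently for equal error probabilities and sampling with replacement. See also \citet{MMV} for semi-random instances and \citet{KSY} for weak signals. None of these estimators is designed to remove cycles. Our algorithm attains the minimax order when $a=0$ and $p<1/5$, and for $a>0$ the exponent in our bound tends to the minimax exponent as $p\to0$.

Cycle packings and the linear ordering relaxation are standard tools for bounding Kemeny's objective \citep{GJR,CDK}, with worst-case guarantees due to \citet{Seymour} and \citet{ACN}. The dual of the maximum circulation problem is the agony of \citet{Gupte}, whose resolution in planted hierarchies was studied by \citet{LBL}. Our use of a flow with spare capacity as a certificate follows the analysis of linear programming decoding by \citet{Feldman}.

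Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:alg} introduces the algorithm. Section~\ref{sec:upper} bounds its errors, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:relax} treats the linear ordering relaxation and maximum circulations.

\section{Background and Preliminaries}\label{sec:prelim}

\noindent\textbf{Vote graphs, circulations and packings.}
A \emph{vote graph} is a directed graph $G=(V,A)$ with positive capacities $q$. An arc $(u,v)$ is a vote for $u$ over $v$. Paths and cycles are directed and simple unless stated otherwise. We write $\lambda(S)=\sum_{e\in S}\lambda_e$ and $r_+=\max\{r,0\}$.

A \emph{circulation} is a vector $0\le x\le q$ whose inflow equals its outflow at every node. Its \emph{remainder} is $R=\{e:x_e<q_e\}$. The circulation is \emph{maximal} if $R$ is acyclic, in which case reachability in $R$ is a partial order. A \emph{cycle-removal method} assigns a maximal circulation to each vote graph. It is \emph{neutral} if relabeling the alternatives relabels the remainder in the same way.

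A \emph{packing} $z$ assigns weights $z_C\ge0$ to the cycles so that the \emph{load} $x_e(z)=\sum_{C\ni e}z_C$ is at most $q_e$ on every arc. Its size is $|z|=\sum_Cz_C$, and $\nu$ denotes the largest size of a packing. The circulations are exactly the loads of packings.

\medskip\noindent\textbf{Accountability.}
Let $x$ be a maximal circulation with remainder $R$, and let $1\le h\le\infty$. A vote $(v,u)$ is \emph{$h$-overruled} if $R$ contains a path from $u$ to $v$ with at most $h$ arcs. We say that $x$ is \emph{$h$-accountable} if it is the load of a packing in which no cycle of positive weight contains two $h$-overruled votes. A method is $h$-accountable if all its circulations are.

\medskip\noindent\textbf{Fractional rankings.}
A \emph{fractional ranking} consists of numbers $d_{uv}\in[0,1]$ with $d_{uv}+d_{vu}=1$ and $d_{uv}\le d_{uw}+d_{wv}$ for distinct $u,v,w$. Here $d_{uv}$ is the extent to which a vote $(u,v)$ would be violated. The integral solutions are the rankings. Minimizing $\sum_{e\in A}q_ed_e$ over fractional rankings is the \emph{linear ordering relaxation} of Kemeny's problem.

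A \emph{cover} is a vector $\lambda\ge0$ on $A$ with $\lambda(C)\ge1$ for every cycle $C$. By duality, $\nu$ is the minimum of $\sum_e q_e\lambda_e$ over covers. The following equivalence is known \citep[see][]{NV}.

\begin{lemma}\label{lem:cover}
For every cover $\lambda$ there is a fractional ranking $d$ with $d\le\lambda$ on $A$. The optimal value of the linear ordering relaxation is $\nu$.
\end{lemma}

\begin{proof}
Truncate $\lambda$ at $1$, and extend it by the value $1$ to a cover of the complete directed graph. Let $d$ be a minimal cover below this one. Every arc with $d_e>0$ lies on a cycle of $d$-length exactly $1$. If $d_{uv}$ and $d_{vu}$ are both positive, deleting these arcs from two such cycles leaves a closed walk of length $2-d_{uv}-d_{vu}\ge1$. So $d_{uv}+d_{vu}\le1$, which is also clear if one term is zero. The 2-cycles force equality, and the 3-cycles then give the triangle inequality. Conversely, every fractional ranking is a cover, by the triangle inequality.
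\end{proof}

\noindent\textbf{Condorcet's model.}
Let $V=\{1,\dots,n\}$, with true ranking $1\succ2\succ\dots\succ n$. Fix $a\in[0,1)$ and $p\in(0,1/2)$, and put $\alpha=n^{-a}$. Independently, each pair $u<v$ receives the \emph{correct} vote $(u,v)$ with probability $\alpha(1-p)$, the \emph{wrong} vote $(v,u)$ with probability $\alpha p$, and otherwise no vote. All capacities are $1$. The \emph{span} of the pair, or of its vote, is $v-u$.

Let $F$ and $B$ be the sets of correct and wrong votes. Every cycle meets $B$, so $\nu\le|B|$. For an acyclic remainder $R$, put
\[
\err(R)=|F\setminus R|+|B\cap R|,\qquad
\miss(R)=\#\{u<v: R\text{ has no path from }u\text{ to }v\}.
\]
Let $L_1=n$ and $L_h=\min\{n,\alpha^{-h/(h-1)}\}$ for $h\ge2$. Throughout, $k$ is the largest integer with $k^2p<1-p$, and $L=L_k$. Asymptotic notation refers to $n\to\infty$, and implied constants may depend on $a$ and $p$.

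Put $\Lambda=1$ if $a=0$, and $\Lambda=\lceil\alpha^{-1}\ln n\rceil$ otherwise. If $a=0$ and $p<1/5$, then $L=\Lambda=1$. In all other cases $\Lambda=o(L)$, and $L_h=o(L)$ for every sufficiently large fixed $h$.

\begin{lemma}\label{lem:density}
There is an absolute constant $\kappa$ such that the following hold with probability $1-O(n^{-3})$.
\begin{enumerate}
\item[(a)] For all $t\ge\Lambda$, each alternative is in at most $\kappa\alpha t$ votes of span at most $t$.
\item[(b)] For all $t\ge\Lambda$, each set of at most $t$ alternatives contains at most $\kappa\alpha t^2$ votes.
\item[(c)] Whenever numbers $\pi_{uv}\in[0,1]$ satisfy $\pi_{uv}\le\pi_{uw}+\pi_{wv}$ for all $u<w<v$,
\[
\sum_{(v,u)\in B}\pi_{uv}\le\kappa\alpha\Big(8\sum_{u<v}\pi_{uv}+n\Lambda\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are trivial if $a=0$. Otherwise it suffices to consider integers $t\in[\Lambda,n]$, for which $\alpha t\ge\ln n$. A binomial variable exceeds $r$ with probability at most $2^{-r}$ when $r$ is at least six times its mean. For each $t$, parts (a) and (b) therefore fail with probability at most $n2^{-\kappa\alpha t}$ and $n^t2^{-\kappa\alpha t^2}$. Take $\kappa$ large and sum over $t$.

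For (c), let $\eta\in(0,1)$, and let $m_\eta(u)$ count the pairs containing $u$ with $\pi>\eta/2$. If $\pi_{uv}>\eta$, then every $w$ between $u$ and $v$ contributes to $m_\eta(u)$ or $m_\eta(v)$. Hence $v-u\le2\max\{m_\eta(u),m_\eta(v)\}+\Lambda$. By (a), at most $\kappa\alpha\sum_u(2m_\eta(u)+\Lambda)$ such pairs have a vote. Integrate over $\eta$.
\end{proof}

All quantities that we estimate with Lemma~\ref{lem:density} are at most $n^2$, so its failure changes their expectations by $O(1/n)$. We omit this term below.

\section{The Perturbed Cycle Packing Algorithm}\label{sec:alg}

In this section the vote graph is arbitrary. The algorithm first rewards the number of cycles removed, and only then the number of votes. It also charges a little for the last part of each arc's capacity. This charge adapts the perturbation of \citet{AGHO}. They make it small enough to act only as a tie-breaker, while we let it be a constant.

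\subsection{Uniqueness, Efficiency and Accountability}

Fix a rational $\theta\in[0,1/4]$, and consider the following problem over packings:
\begin{equation}\label{eq:P}
\max\quad |z|-\theta\sum_{e\in A}\big(x_e(z)-(1-\theta)q_e\big)_+ .
\end{equation}

\noindent\underline{\sf Algorithm 1}
\begin{enumerate}
\item Consider the circulations $x$ such that $x\ge x(z)$ for some optimal solution $z$ of \eqref{eq:P}.
\item Let $X$ be the set of those that maximize $\sum_e x_e$.
\item Remove a member of $X$ whose remainder has as many arcs as possible.
\end{enumerate}

To write \eqref{eq:P} as a linear program, introduce variables $0\le\sigma_e\le\theta q_e$ of unit cost $\theta$, with constraints $x_e(z)\le(1-\theta)q_e+\sigma_e$. Let $\lambda$ be optimal dual variables for these constraints. We call them \emph{prices}. They form a cover, and by complementary slackness every optimal $z$ satisfies
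\begin{equation}\label{eq:CS}
\begin{aligned}
z_C>0&\ \Rightarrow\ \lambda(C)=1, &\qquad \lambda_e>0&\ \Rightarrow\ x_e(z)\ge(1-\theta)q_e,\\
\lambda_e>\theta&\ \Rightarrow\ x_e(z)=q_e, & \lambda_e<\theta&\ \Rightarrow\ x_e(z)\le(1-\theta)q_e .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:rule}
Algorithm 1 is a neutral cycle-removal method and can be implemented in polynomial time. Its remainder $R_\theta$ is uniquely determined. It is $h$-accountable whenever $h\theta<1/2$, and it is $\infty$-accountable if $\theta=0$.
\end{theorem}

\begin{proof}
Every member of $X$ is maximal, since otherwise we could add a cycle to it. Let $R_\theta$ be the union of their remainders. The set $X$ is convex. As in \citet{AGHO}, averaging one witness for each arc of $R_\theta$ gives a member of $X$ with remainder $R_\theta$. This proves uniqueness and neutrality.

To obtain a program of polynomial size, replace $z$ by circulations $f^v$, $v\in V$. Replace the load by $\sum_vf^v$, and replace $|z|$ by the sum over $v$ of the inflow of $f^v$ at $v$. A packing gives such flows with the same value, by assigning each cycle to one of its nodes. Conversely, decomposing the flows gives a packing with the same load and at least the same value. So two linear programs give a polynomial-size description of $X$, and one more for each arc finds the witnesses.

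Finally, write the removed circulation as $x(z)+y$, where $z$ is optimal and $y$ is a circulation. By \eqref{eq:CS}, the arcs of $R_\theta$ and of the support of $y$ have price at most $\theta$. Since $\lambda$ is a cover, an $h$-overruled vote has price at least $1-h\theta>1/2$. If $\theta=0$, its price is at least $1$ for every $h$. A cycle used by $z$ has total price $1$ and so contains at most one such vote. A cycle in a decomposition of $y$ contains none.
\end{proof}

\subsection{An Illustrative Example}

Let $n\ge4$, and give every pair its correct vote except for one wrong vote $(n,1)$. The unique maximum circulation is the cycle through $1,2,\dots,n$. Removing it leaves every consecutive pair unordered.

Now let $\theta>0$. Every cycle uses $(n,1)$, so the value of \eqref{eq:P} is at most $1-\theta^2$. Spreading one unit evenly over the $n-2$ triangles attains this value. Hence every optimal packing exhausts $(n,1)$ and loads no other arc above $1-\theta$. Algorithm 1 keeps exactly the correct votes and returns the true ranking.

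\section{Recovering the True Ranking}\label{sec:upper}

From now on the votes follow Condorcet's model. Subsection~\ref{sec:route} shows that nearly all wrong votes can be cancelled with capacity to spare. Subsection~\ref{sec:cheap} shows that the cycles left over by \eqref{eq:P} can do little damage. Subsection~\ref{sec:main} combines the two.

\subsection{Routing Wrong Votes through Equal Steps}\label{sec:route}

Given $h$ and a vector $\lambda\ge0$ on $F$, let $\delta_\lambda(u,v)$ be the minimum of $1$ and the $\lambda$-lengths of the $h$-arc paths from $u$ to $v$ in $F$.

\begin{lemma}\label{lem:route}
Fix an integer $h\ge1$ and a number $\rho>h^2p/(1-p)$. There is a random variable $\Delta\ge0$ with $\E\Delta=O(\alpha nL_h)$ such that, simultaneously for all $\lambda\ge0$,
\begin{align}
\sum_{(v,u)\in B}\delta_\lambda(u,v)&\le\rho\,\lambda(F)+\Delta,\label{eq:route1}\\
\alpha p\sum_{u<v}\delta_\lambda(u,v)&\le\rho\,\lambda(F)+\Delta.\label{eq:route2}
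\end{align}
The implied constant may depend on $h$ and $\rho$.
\end{lemma}

\begin{proof}
If $L_h=n$, take $\Delta=|B|+\alpha n^2$. So assume that $h\ge2$ and $L_h=T:=\alpha^{-h/(h-1)}$. We may assume $\lambda\le1$, because truncation does not change $\delta_\lambda$.

Let $D$ be either the set of pairs with a wrong vote, or an independent random set containing each pair independently with probability $\alpha p$. We construct $\Delta_D\ge0$ with mean $O(\alpha nT)$ such that
\begin{equation}\label{eq:D}
\sum_{\{u<v\}\in D}\delta_\lambda(u,v)\le\rho\,\lambda(F)+\Delta_D\quad\text{for all }\lambda.
\end{equation}
The first choice of $D$ gives \eqref{eq:route1}. The second gives \eqref{eq:route2} after averaging over $D$ with the votes fixed. We take $\Delta$ to be the sum of the two error terms.

\smallskip\noindent\emph{Balanced steps.}
Choose $\epsilon>0$ with $\rho_0:=(1+\epsilon)^{2h+1}h^2p/(1-p)<\rho$. Call a vector $(t_1,\dots,t_h)$ of positive integers \emph{balanced} if $\max t_i\le(1+\epsilon)\min t_i$. Its sum then lies between $ht_1/(1+\epsilon)$ and $(1+\epsilon)ht_1$.

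Let $M(t)$ count the balanced vectors with sum $t$, and let $M'(\ell)$ count those with $t_1=\ell$. Both count lattice points in dilates of fixed $(h-1)$-dimensional polytopes. Hence $M(t)\sim\mu t^{h-1}$ and $M'(\ell)\sim\mu'\ell^{h-1}$ for some $\mu,\mu'>0$. Letting $N\to\infty$ in
\[
\sum_{\ell\le N}M'(\ell)\le\sum_{t\le(1+\epsilon)hN}M(t)
\]
gives $\mu'\le\mu(1+\epsilon)^hh^h$. For all large $\ell$, therefore,
\begin{equation}\label{eq:balanced}
\sum_{\text{balanced},\ t_1=\ell}\frac1{M(t_1+\dots+t_h)}
\le(1+o(1))\frac{\mu'}{\mu}\Big(\frac{1+\epsilon}{h}\Big)^{h-1}\le(1+\epsilon)^{2h}h .
\end{equation}
Fix a constant $t_0\ge(1+\epsilon)h$ such that $M(t)\ge\mu t^{h-1}/2$ for $t\ge t_0$, and such that \eqref{eq:balanced} holds for $\ell\ge t_0/((1+\epsilon)h)$.

\smallskip\noindent\emph{The routing.}
A \emph{route} from $u$ to $v$ is a sequence $u=v_0<\dots<v_h=v$ with balanced increments and $v-u\ge t_0T$. Give it weight
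\[
\frac{1+\epsilon}{(\alpha(1-p))^h\,M(v-u)}.
\]
For $v-u\ge t_0T$, let $X_{uv}$ be the total weight of the routes from $u$ to $v$ whose steps are all correct votes. Then $\E X_{uv}=1+\epsilon$.

For a pair $f$, let $Y_f$ be the total weight of the routes that have $f$ as a step, whose other steps are correct votes, and whose ends form a pair in $D$. There are $h$ possible positions for $f$, so \eqref{eq:balanced} gives $\E Y_f\le\rho_0$. Also $Y_f=0$ if $f$ has span less than $T$.

Call a pair in $D$ \emph{lost} if its span is less than $t_0T$ or if $X_{uv}<1$. Define
\[
\Delta_D=\#\{\text{lost pairs}\}+\sum_{f\in F}(Y_f-\rho)_+ .
\]
For a pair that is not lost, $\delta_\lambda(u,v)$ is at most the weighted sum of the $\lambda$-lengths of the routes counted by $X_{uv}$. Summing over these pairs gives at most $\sum_{f\in F}\lambda_fY_f$. Since $\lambda\le1$ and $\delta_\lambda\le1$, this proves \eqref{eq:D}.

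\smallskip\noindent\emph{A fourth moment bound.}
Let $Z$ be $X_{uv}$ or $Y_f$ for a pair of span $t=sT$, where $s\ge1$. We claim that
\begin{equation}\label{eq:fourth}
\E(Z-\E Z)^4=O(s^{-2}).
\end{equation}
Put $b=\alpha^ht^{h-1}=s^{h-1}$, and note that $b\ge s$ and $\alpha t\ge s$. In both cases $Z=\sum_Q\omega_QI_Q$ with $\omega_Q=O(1/b)$. Here $Q$ ranges over distinct undirected $h$-edge paths that join the two members of the pair and stay within distance $O(t)$ of them. The variable $I_Q$ is a product of indicators, one for each edge of $Q$. Each indicator depends only on its edge and has mean at most $\alpha$.

Expand the fourth moment over quadruples of paths. A term vanishes unless each path shares an edge with another one. Otherwise its absolute value is $O(b^{-4}\alpha^{r})$, where $r$ is the number of edges in the union. Such a quadruple can be ordered so that at least two of its paths share an edge with an earlier path.

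Choose the paths one at a time, counting a factor $\alpha$ for each new edge. A path with $j\ge1$ new inner nodes has at least $j+1$ new edges, so these choices contribute $O(\alpha(\alpha t)^j)$. The choices with $j=0$ contribute $O(1)$. Since $j\le h-1$, each path contributes $O(b)$. A path that shares an edge with an earlier one has $j\le h-2$ and contributes $O(b/s)$. This proves \eqref{eq:fourth}.

It follows that $\Pr(X_{uv}<1)=O(s^{-2})$ and that
\[
\E(Y_f-\rho)_+\le(\rho-\rho_0)^{-3}\,\E(Y_f-\E Y_f)^4=O(s^{-2}).
\]
Because $h\ge2$, neither variable depends on the vote on its own pair or on that pair's membership in $D$. Hence
\[
\E\Delta_D=O\Big(\alpha nT+\alpha n\sum_{t\ge T}(T/t)^2\Big)=O(\alpha nT).\qedhere
\]
\end{proof}

\subsection{Circulations on Cheap Arcs}\label{sec:cheap}

An optimal packing for \eqref{eq:P} may leave long cycles, and Algorithm 1 goes on to remove as many votes as it can. The next lemma limits this loss. Its cut argument resembles the one that \citet{FKS} use for directed graphs without short cycles. For a fractional ranking $d$, let
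\[
\|d\|=\sum_{u<v}d_{uv}
\]
be its \emph{distance} from the true ranking. For integral $d$ this is the number of misordered pairs.

\begin{lemma}\label{lem:cheap}
Suppose that the conclusions of Lemma~\ref{lem:density} hold. Let $d$ be a fractional ranking, and let $y$ be a circulation supported on votes with $d_e\le1/4$. Then $y(F)=O(\alpha\|d\|+\alpha n\Lambda)$.
\end{lemma}

\begin{proof}
Call a pair $u<v$ \emph{unsettled} if $d_{uv}>1/8$. Let $r(u)$ be $\Lambda$ plus the number of unsettled pairs containing $u$. Then $S:=\sum_ur(u)\le16\|d\|+n\Lambda$. We show that $y(F)=O(\alpha S)$.

If $v-u\ge r(u)+r(v)$, some $w$ between $u$ and $v$ forms an unsettled pair with neither. Then $d_{uv}\le1/4$ and $d_{vu}\ge3/4$. Consequently, the support of $y$ has no path from $v$ to $u$ with one or two arcs.

For $c\in V$, let
\[
V_c^-=\{u:u+r(u)<c\},\qquad V_c^+=\{v:v-r(v)>c\},
\]
and let $V_c^0$ contain the other alternatives. Put $N_c=|V_c^0|+\Lambda$. Each $u$ lies in $V_c^0$ for at most $2r(u)+1$ values of $c$, so $\sum_cN_c\le4S$.

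Let $W$ consist of $V_c^+$ and its out-neighbors in the support of $y$. That support has no path from $V_c^+$ to $V_c^-$ with one or two arcs. So $W$ avoids $V_c^-$, and each support arc leaving $W$ has both ends in $V_c^0$. Every arc from $V_c^-$ to $V_c^+$ enters $W$. Flow conservation and Lemma~\ref{lem:density}(b) give
\begin{equation}\label{eq:cut}
y\big(\{\text{votes from }V_c^-\text{ to }V_c^+\}\big)\le\kappa\alpha N_c^2 .
\end{equation}

By Lemma~\ref{lem:density}(a), only $O(\alpha S)$ correct votes $(u,v)$ have span at most $8\max\{r(u),r(v)\}$. Consider any other correct vote $(u,v)$, of span $t$. The set $J=\{c:u\in V_c^-,\ v\in V_c^+\}$ has $t-r(u)-r(v)-1>t/2$ members. There are two cases.

First, suppose that $N_c\le t$ for at least $t/4$ members of $J$. Then $\sum_{c\in J}4/N_c\ge1$. By \eqref{eq:cut}, the total flow on all such votes is at most $\sum_c(4/N_c)\,\kappa\alpha N_c^2=O(\alpha S)$.

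Otherwise, $N_c>t$ for at least $t/4$ members of $J$. Charge $4/t$ to each of them, so that the vote pays at least $1$. Fix $c$, and consider the votes that charge $c$ and have $2^{j-1}\Lambda\le t<2^j\Lambda$. They lie within a set of at most $2^{j+1}\Lambda$ alternatives around $c$. By Lemma~\ref{lem:density}(b), their total charge to $c$ is $O(\alpha2^j\Lambda)$. Only indices $j\ge1$ with $2^{j-1}\Lambda<N_c$ occur, so $c$ receives $O(\alpha N_c)$ in all. Hence there are $O(\alpha S)$ votes of this kind. Since $y\le1$, the lemma follows.
\end{proof}

\subsection{The Error of the Algorithm}\label{sec:main}

\begin{theorem}\label{thm:upper}
For every $a\in[0,1)$ and $p\in(0,1/2)$ there is $\theta_0>0$ such that, uniformly for $0<\theta\le\theta_0$,
\[
\E\,\err(R_\theta)=O(\alpha nL/\theta)\qquad\text{and}\qquad\E\,\miss(R_\theta)=O(nL/\theta).
\]
\end{theorem}

\begin{proof}
Fix $\rho$ with $k^2p/(1-p)<\rho<1$, and take $\Delta$ from Lemma~\ref{lem:route} with $h=k$. Put $\theta_0=\min\{1/4,(1-\rho)/2\}$. Write the removed circulation as $x(z)+y$ with $z$ optimal for \eqref{eq:P}. Let $\lambda$ be the prices, and put $g_e=(1-\lambda_e)_+$ for $e\in B$.

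A cycle $C$ used by $z$ has price $1$ and contains a wrong vote, so $\lambda(C\cap F)\le g(C\cap B)$. Summing with weights $z_C$ and using \eqref{eq:CS}, we get
\[
(1-\theta)\lambda(F)\le\sum_{f\in F}x_f(z)\lambda_f\le\sum_{e\in B}x_e(z)g_e\le g(B).
\]
Since $\lambda$ is a cover, each wrong vote $e=(v,u)$ has $g_e\le\delta_\lambda(u,v)$. So \eqref{eq:route1} gives $g(B)\le\rho\lambda(F)+\Delta$. Together these inequalities yield
\[
\lambda(F)\le\frac{2\Delta}{1-\rho}\qquad\text{and}\qquad g(B)=O(\Delta).
\]

Let $d$ be a fractional ranking with $d\le\lambda$ on $A$, as in Lemma~\ref{lem:cover}. The triangle inequality gives $d_{uv}\le\delta_\lambda(u,v)$ for $u<v$. Hence $\alpha\|d\|=O(\Delta)$ by \eqref{eq:route2}. On the support of $y$ we have $d\le\lambda\le\theta\le1/4$, so Lemma~\ref{lem:cheap} gives $y(F)=O(\Delta+\alpha n\Lambda)$.

A surviving wrong vote has $g_e\ge1-\theta$. A deleted correct vote has $\lambda_f\ge\theta$ or $y_f\ge\theta$, by \eqref{eq:CS}. Therefore
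\[
\err(R_\theta)\le\frac{g(B)}{1-\theta}+\frac{\lambda(F)+y(F)}{\theta}=O\Big(\frac{\Delta+\alpha n\Lambda}{\theta}\Big).
\]
Taking expectations proves the first bound. For any acyclic remainder $R$, applying \eqref{eq:route2} to the indicator of $F\setminus R$ gives
\begin{equation}\label{eq:miss}
\alpha p\,\miss(R)\le\rho\,|F\setminus R|+\Delta,
\end{equation}
which proves the second.
\end{proof}

Taking $\theta=1/\lceil4+\ln n\rceil$ requires no knowledge of $a$ or $p$ and costs one logarithmic factor. The theorem also holds if an adversary corrects any subset of the wrong votes. Indeed, corrections preserve Lemma~\ref{lem:density}, \eqref{eq:route1} and \eqref{eq:route2}, and the proof uses nothing else about the votes. In particular, the error probability may vary from pair to pair as long as it is at most $p$.

\section{The Limits of Accountable Cycle Removal}\label{sec:lower}

An accountable removal needs a separate cycle for each vote that it overrules. We show that there are not enough cycles to go around.

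\subsection{A Cover from the Truncated Hinge Loss}

Our certificate is the hinge loss that appears in the dual of the maximum circulation problem \citep{Gupte,AGHO}, rescaled and truncated at $1$.

\begin{lemma}\label{lem:deficit}
If $p$ is not critical, then $\E(|B|-\nu)=\Omega(\alpha nL)$.
\end{lemma}

\begin{proof}
Suppose first that $a=0$ and $p<1/5$, so that $L=1$. In the true ranking, swap $2i-1$ and $2i$ whenever their vote is wrong. Each swap reduces the number of violated votes by one, and the violated votes meet every cycle. Hence $\E(|B|-\nu)\ge p\lfloor n/2\rfloor$.

In all other cases $\alpha L\to\infty$. Put $K=k+1$. Since $p$ is not critical, $\gamma:=K^2p-(1-p)>0$. Let $\ell=\lfloor cL\rfloor$ for a small constant $c\in(0,1/K)$. Give each vote $(u,v)$, correct or wrong, the value
\[
\lambda_{uv}=\min\Big\{1,\ \frac1{K+1}\Big(1-\frac{v-u}{\ell}\Big)_+\Big\}.
\]
A correct vote of span $t$ has value $(1-t/\ell)_+/(K+1)$. A wrong vote of span $t$ has value $1-(K-t/\ell)_+/(K+1)$.

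The differences $v-u$ sum to zero around a cycle. So a cycle $C$ with no arc of value $1$ has $\lambda(C)\ge|C|/(K+1)$. If $\lambda(C)<1$, then $C$ has at most $K$ arcs and all its wrong votes have span less than $K\ell$. Its nodes then lie in an interval of length $K^2\ell$.

Let $N$ be the number of cycles with $\lambda(C)<1$. There are no 2-cycles, so $N=0$ if $k=1$. If $k\ge2$, then $\alpha\ell\ge1$ for large $n$, and
\[
\E N=O\Big(\sum_{j=3}^{k+1}n\ell^{j-1}\alpha^j\Big)=O\big(\alpha n\ell\cdot\alpha^k\ell^{k-1}\big)=O(c\,\alpha n\ell).
\]
Here and below, the implied constants do not depend on $c$.

Adding $1$ to one arc of each of these cycles produces a cover, so $\nu\le\lambda(A)+N$. Using $\sum_{t\ge1}(j-t/\ell)_+=j^2\ell/2+O(1)$ for $j=1$ and $j=K$, we obtain
\begin{align*}
\E(|B|-\nu)&\ge\frac{\alpha}{K+1}\sum_{t=1}^{K\ell}(n-t)\Big[p\Big(K-\frac t\ell\Big)_+-(1-p)\Big(1-\frac t\ell\Big)_+\Big]-\E N\\
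&\ge\alpha n\ell\Big(\frac{\gamma}{2(K+1)}-O(c)-o(1)\Big).
\end{align*}
A sufficiently small $c$ proves the lemma.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $a\in[0,1)$, and let $p\in(0,1/2)$ be non-critical.
\begin{enumerate}
\item There is an integer $h=h(a,p)$ such that the remainder of every neutral $h$-accountable method satisfies $\E\,\err(R)=\Omega(\alpha nL)$. If $a>0$ or $p>1/5$, neutrality is not needed, so the method may depend on the true ranking.
\item The remainder of every $\infty$-accountable method satisfies $\E\,\miss(R)=\Omega(nL)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ be $h$-accountable, with remainder $R$ and witnessing packing $z$. Let $B_0$ be the set of wrong votes that are not $h$-overruled. An $h$-overruled vote has load $1$, because $R$ is acyclic. No cycle used by $z$ contains two such votes. Thus $\nu\ge|z|\ge|B|-|B_0|$, that is,
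\begin{equation}\label{eq:B0}
|B_0|\ge|B|-\nu .
\end{equation}

Suppose that $a>0$ or $p>1/5$. Choose $h$ with $L_h=o(L)$, and any $\rho>h^2p/(1-p)$. Apply \eqref{eq:route1} to the indicator of $F\setminus R$. Every vote in $B_0$ contributes $1$ to the left side, so
\[
\rho\,\err(R)\ge|B_0|-\Delta\ge|B|-\nu-\Delta .
\]
Since $\E\Delta=o(\alpha nL)$, part 1 follows from Lemma~\ref{lem:deficit}.

For part 2, take $h=\infty$, so that $B_0$ consists of the wrong votes on missed pairs. The indicator of the missed pairs satisfies the hypothesis of Lemma~\ref{lem:density}(c), because reachability is transitive. Hence $|B_0|\le\kappa\alpha(8\miss(R)+n\Lambda)$. Now use \eqref{eq:B0}, Lemma~\ref{lem:deficit} and $\Lambda=o(L)$.

It remains to treat $a=0$ and $p<1/5$, where $L=1$. Part 2 follows from $\miss(R)\ge|B_0|$, \eqref{eq:B0} and Lemma~\ref{lem:deficit}. For part 1, consider the vote between $v$ and $v+1$. Exchanging these two labels maps the law of $G$ given that this vote is correct to its law given that it is wrong. A neutral method therefore keeps the vote with the same probability $\eta$ in both cases. It errs on this pair with probability $(1-p)(1-\eta)+p\eta\ge p$. Summing over $v$ gives $\E\,\err(R)\ge p(n-1)$.
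\end{proof}

Theorems~\ref{thm:rule}, \ref{thm:upper} and~\ref{thm:lower} together determine the optimal rate.

\begin{corollary}\label{cor:main}
Let $p$ be non-critical, and fix an integer $h\ge h(a,p)$. The least expected number of errors among neutral $h$-accountable methods is $\Theta(\alpha nL)$. Algorithm 1 attains this order for every sufficiently small fixed $\theta>0$.
\end{corollary}

\section{Two Relaxations of Kemeny's Method}\label{sec:relax}

Maximum cycle packing is dual to the linear ordering relaxation of Kemeny's problem. Maximum circulation is dual to its hinge relaxation \citep{AGHO}. We show that the first relaxation follows the staircase, while the circulations that belong to the second fail at every noise level.

\subsection{The Linear Ordering Relaxation}

\begin{theorem}\label{thm:lp}
For each vote graph, let $d$ be any optimal solution of the linear ordering relaxation. Then $\E\|d\|=O(nL)$. If $p$ is not critical, then $\E\|d\|=\Theta(nL)$.
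\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cover}, $d(A)=\nu$. Equivalently,
\begin{equation}\label{eq:identity}
0\le|B|-\nu=\sum_{(v,u)\in B}d_{uv}-d(F).
\end{equation}
Apply Lemma~\ref{lem:route} with $h=k$, with $\rho<1$, and with $\lambda=d$ on $F$. Since $d_{uv}\le\delta_\lambda(u,v)$, inequalities \eqref{eq:route1} and \eqref{eq:identity} give $(1-\rho)d(F)\le\Delta$. Then \eqref{eq:route2} gives $\alpha\|d\|=O(\Delta)$, which proves the upper bound.

By \eqref{eq:identity}, $|B|-\nu\le\|d\|$. With Lemma~\ref{lem:deficit}, this proves the lower bound when $a=0$. When $a>0$, Lemma~\ref{lem:density}(c) gives instead $|B|-\nu\le\kappa\alpha(8\|d\|+n\Lambda)$, and $\Lambda=o(L)$.
\end{proof}

The lower bound concerns the fractional solution itself. It does not exclude a rounding procedure that moves closer to the truth.

\subsection{Maximum Circulations}

The next result applies to the strong maximum circulation in particular. Since the model has no 2-cycles, it also covers the variant suggested by \citet{AGHO} in which those are removed first.

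\begin{theorem}\label{thm:maxcirc}
Let $a\in[0,1)$ and $p\in(0,1/2)$. For each vote graph, let $R$ be the remainder of any circulation $x$ that maximizes $\sum_ex_e$. Then $\E\,\miss(R)=\Omega(n^2)$ and $\E\,\err(R)=\Omega(\alpha n^2)$.
\end{theorem}

\begin{proof}
The total span of the wrong votes has mean $\alpha p(n^3-n)/6$ and variance $O(\alpha n^4)$. So, with probability $1-o(1)$, it exceeds $\alpha pn^3/7$ and the conclusions of Lemma~\ref{lem:density} hold. Assume both, put $\epsilon=p/(35\kappa)$, and suppose that $\miss(R)\le\epsilon^2n^2$.

At most $2\epsilon n$ alternatives belong to more than $\epsilon n$ missed pairs. Call a vote \emph{exceptional} if it involves one of them or has span at most $3\epsilon n$. By Lemma~\ref{lem:density}(a), at most $5\kappa\epsilon\alpha n^2$ votes are exceptional.

Consider any other vote, on a pair $u<v$. Some $w$ between $u$ and $v$ forms a missed pair with neither. So the acyclic graph $R$ has a path from $u$ to $v$ with at least two arcs. If the vote is wrong, it is not in $R$ and carries flow $1$. If it is correct, it carries no flow, since shifting a little flow onto the path would increase $\sum_ex_e$.

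In every circulation, the flow-weighted total span of the wrong votes equals that of the correct votes. Hence the total span of all wrong votes is at most the total span of the exceptional votes. This is at most $5\kappa\epsilon\alpha n^3=\alpha pn^3/7$, a contradiction. The first claim follows. For the second, apply \eqref{eq:miss} with a fixed $h$ for which $L_h=o(n)$ and any $\rho>h^2p/(1-p)$.
\end{proof}

\section{Conclusion}

Whether cycle removal recovers a true ranking depends on what is maximized. Maximizing the number of votes removed loses a constant fraction of the pairs at any positive noise level. Maximizing the number of cycles, with a small charge for exhausting a vote, keeps uniqueness and polynomial running time and misses only $O(nL)$ pairs. Away from the critical noise levels, its number of errors is optimal up to a constant factor among neutral methods that answer each overruled vote with a cycle of its own.

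Three questions remain. First, we have not determined the rate at the critical values $p=1/(j^2+1)$. Second, our lower bound on missed pairs assumes $\infty$-accountability, while our upper bound needs $\theta>0$. If Algorithm 1 with $\theta=0$ also missed $O(nL)$ pairs, the two bounds would meet in the same class, as the bounds on errors already do. Third, repeated votes on a pair create 2-cycles and change the balance of supply and demand. It would be interesting to know how the staircase changes as the number of votes on each compared pair grows.

\begin{thebibliography}{99}

\bibitem[Ailon et al.(2008)]{ACN}
N.~Ailon, M.~Charikar and A.~Newman. 2008. Aggregating inconsistent information: Ranking and clustering. \emph{Journal of the ACM} 55(5).

\bibitem[Atkinson et al.(2025)]{AGHO}
N.~Atkinson, S.~C. Ganz, D.~S. Hochbaum and J.~B. Orlin. 2025. The strong maximum circulation algorithm: A new method for aggregating preference rankings. \emph{INFORMS Journal on Optimization} 7(2), 142--155. arXiv:2307.15702.

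\bibitem[Bartholdi et al.(1989)]{BTT}
J.~Bartholdi, C.~A. Tovey and M.~A. Trick. 1989. Voting schemes for which it can be difficult to tell who won the election. \emph{Social Choice and Welfare} 6, 157--165.

\bibitem[Braverman and Mossel(2008)]{BM}
M.~Braverman and E.~Mossel. 2008. Noisy sorting without resampling. \emph{Proceedings of SODA}, 268--276.

\bibitem[Conitzer et al.(2006)]{CDK}
V.~Conitzer, A.~Davenport and J.~Kalagnanam. 2006. Improved bounds for computing Kemeny rankings. \emph{Proceedings of AAAI}.

\bibitem[Feldman et al.(2007)]{Feldman}
J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein and M.~J. Wainwright. 2007. LP decoding corrects a constant fraction of errors. \emph{IEEE Transactions on Information Theory} 53(1), 82--89.

\bibitem[Fox et al.(2010)]{FKS}
J.~Fox, P.~Keevash and B.~Sudakov. 2010. Directed graphs without short cycles. \emph{Combinatorics, Probability and Computing} 19, 285--301.

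\bibitem[Gr\"otschel et al.(1984)]{GJR}
M.~Gr\"otschel, M.~J\"unger and G.~Reinelt. 1984. A cutting plane algorithm for the linear ordering problem. \emph{Operations Research} 32(6), 1195--1220.

\bibitem[Gupte et al.(2011)]{Gupte}
M.~Gupte, P.~Shankar, J.~Li, S.~Muthukrishnan and L.~Iftode. 2011. Finding hierarchy in directed online social networks. \emph{Proceedings of WWW}.

\bibitem[Kemeny(1959)]{Kemeny}
J.~G. Kemeny. 1959. Mathematics without numbers. \emph{Daedalus} 88(4), 577--591.

\bibitem[Kunisky et al.(2024)]{KSY}
D.~Kunisky, D.~A. Spielman and X.~Yu. 2024. Inference of rankings planted in random tournaments. arXiv:2407.16597.

\bibitem[Letizia et al.(2018)]{LBL}
E.~Letizia, P.~Barucca and F.~Lillo. 2018. Resolution of ranking hierarchies in directed networks. \emph{PLoS ONE} 13(2).

\bibitem[Makarychev et al.(2013)]{MMV}
K.~Makarychev, Y.~Makarychev and A.~Vijayaraghavan. 2013. Sorting noisy data with partial information. \emph{Proceedings of ITCS}.

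\bibitem[Mao et al.(2018)]{MWR}
C.~Mao, J.~Weed and P.~Rigollet. 2018. Minimax rates and efficient algorithms for noisy sorting. \emph{Proceedings of ALT}. arXiv:1710.10388.

\bibitem[Newman and Vempala(2001)]{NV}
A.~Newman and S.~Vempala. 2001. Fences are futile: On relaxations for the linear ordering problem. \emph{Proceedings of IPCO}.

\bibitem[Seymour(1995)]{Seymour}
P.~D. Seymour. 1995. Packing directed circuits fractionally. \emph{Combinatorica} 15, 281--288.

\bibitem[Young(1988)]{Young}
H.~P. Young. 1988. Condorcet's theory of voting. \emph{American Political Science Review} 82(4), 1231--1244.

\end{thebibliography}

\end{document}
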